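# Learning Intersections of Halfspaces with a Margin: Polyhedra versus Spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intersection of two halfspaces in $\mathbf R^n$ with margin $1/\mathrm{poly}(n)$ can be learned in time $n^{O(\log n)}$ by a polynomial threshold function. We show that, under subexponential hardness of Learning with Errors, every learner that outputs an intersection of halfspaces needs time $\exp(n^{1/\mathrm{poly}\log\log n})$, however many halfspaces it may use. With an additional small-set expansion assumption, a bound exceeding every quasipolynomial holds for deep input-convex neural networks. Convexity itself is not the obstacle: a matrix version of the Perceptron algorithm learns the same class in time $n^{O(\log n)}$, and all of its hypotheses are spectrahedra.

## 1 Introduction

The Perceptron algorithm learns a halfspace with margin $\rho$ after $O(1/\rho^2)$ mistakes, and its hypothesis is again a halfspace. For an intersection of two halfspaces, speed and form have so far been obtained separately. Klivans and Servedio [20] achieved a quasipolynomial dependence on $1/\rho$, but their hypothesis is a polynomial threshold function (PTF), which need not be convex. The algorithms that return an intersection of halfspaces [5, 17, 25] take time exponential in a power of $1/\rho$ or of the dimension.

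This gap leads to a question that goes back to Blum and Rivest [11]. Fitting two halfspaces by two halfspaces is hard. Does the problem become easy if the learner may use $n^{10}$ halfspaces, or $n^{\log n}$?

**Our results: which convex sets can be learned.** Table 1 summarizes the answer. Under subexponential Learning with Errors (LWE), the problem remains hard with $\exp(n^{1/\mathrm{poly}\log\log n})$ halfspaces and as much time. So no algorithm with polyhedral hypotheses can match [20], or reach the polynomial running time posed there as the ultimate goal. A second assumption gives a lower bound for convex networks. On the positive side, we match both of the bounds of [20] for intersections of $t$ halfspaces with a hypothesis defined by one linear matrix inequality.

| Hypothesis | Previous upper bound | This paper |
|---|---|---|
| PTF | $n^{O(\log n)}$ [20] | |
| Polyhedron | $\exp(\tilde O(\sqrt n))$ [25] | lower bound $\exp(n^{1/(\log\log n)^{c}})$ |
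| Convex network of depth $2^{\sqrt{\log n}/c}$ | $\exp(\tilde O(\sqrt n))$ [25] | lower bound $\exp(2^{\sqrt{\log n}/c})$ |
| Spectrahedron | $\exp(\tilde O(\sqrt n))$ [25] | upper bound $n^{O(\log n)}$ |

**Table 1.** Time to learn an intersection of two halfspaces with inverse polynomial margin and error. Both lower bounds use Assumption 1, and the second also uses Assumption 2. The upper bounds are unconditional.

We do not settle whether polynomial time is possible with unrestricted hypotheses.

**Our approach.** If the negative examples come from a short list, linear programming cuts them off one at a time. A hard instance therefore needs a huge supply of negative examples, each certain to lie outside a target that the reduction does not know. Two ideas produce such an instance, and a third gives the algorithm.

*Pseudorandom margins.* Our target is a thin wedge, and our negative examples are Gaussian. A small fraction of them fall inside the wedge, so the data is not actually consistent with the target. Under LWE, however, it is indistinguishable from data that avoids the wedge with a margin, and the learner must behave as though it were consistent (Section 3).

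*Positive examples from gap problems.* We encode a formula in a short list of positive examples. If the formula is satisfiable, the list fits in a thin wedge. If it is not, every halfspace containing the list contains all but an exponentially small part of the Gaussian (Section 4).

*Matrix Perceptron.* A negative example does not reveal which halfspace it violates. We enclose the target in a spectrahedron for which a negative example does reveal a violated inequality: the witness is the example's own feature vector (Section 5 and Figure 1).

> **Algorithm M.** Let $\phi(x)=(1,x)^{\otimes d}$. Maintain a symmetric matrix $L(z)$ that depends linearly on $z\in\mathbf R^n$, initially zero. On example $x$:
>
> 1. Predict positive if and only if $I+L(x)\succeq0$.
> 2. After a mistake on a positive $x$, find a unit vector $v$ with $v^TL(x)v<-1$, and add $(x\cdot z)\,vv^T$ to $L(z)$.
> 3. After a mistake on a negative $x$, set $v=\phi(x)/\|\phi(x)\|$, and subtract $(x\cdot z)\,vv^T$ from $L(z)$.

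**Fig. 1.** The matrix Perceptron. The degree $d$ is chosen in Section 5.

**Comparison with previous work.** Published hardness results for two halfspaces allow the hypothesis only a few halfspaces: two [11], an intersection of constantly many [1], or any function of constantly many [19]. The last result holds even for weak learning, which ours does not. Representation-independent hardness is known only when the target has a growing number of halfspaces; see [28]. The recent subexponential algorithms that need no margin [2, 23] output majority votes.

Several of our tools are borrowed. Lemma 1 is a version of continuous LWE [13] and of its reduction from LWE [18]. Encoding a PCP as a quadratic program or a width problem follows [8, 12]. Small-set expansion was related to norm maximization in [6, 10]. The matrices in Section 5 are localizing matrices in the sense of Lasserre [21], built from rational functions in the style of [24, 7, 20]. Dimension-free kernel analyses with PTF hypotheses appear in [16, 9].

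## 2 Preliminaries

### 2.1 Concepts and Hypotheses

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. An intersection of halfspaces has *margin $\rho$* on a set $S$ if every point of $S$ is at distance at least $\rho\sup_{x\in S}\|x\|$ from each defining hyperplane.

A learner receives independent labelled examples from an arbitrary distribution on whose support the target has margin $\rho$. With probability $9/10$ it must output a hypothesis with error at most $\epsilon$. In the lower bounds the learner is a randomized Turing machine that writes out its hypothesis with rational coefficients.

A *polyhedron of size $T$* is an intersection of $T$ closed halfspaces. A *spectrahedron* is a set $\{x: L_0+\sum_i x_iL_i\succeq0\}$, where the $L_i$ are symmetric matrices.

A *convex network* is a circuit in which each node is an affine function of $x$, a nonnegative combination of earlier nodes, or a maximum of earlier nodes. If the output node computes $H$, the network accepts $\{x:H(x)\le0\}$. Its size is the number of wires, and its depth is the largest number of maximum nodes on a path. This class includes input-convex ReLU networks [3].

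### 2.2 Assumptions

**Assumption 1 (subexponential LWE).** *There are constants $\alpha\in(0,1)$ and $C$, integers $\beta=\beta(m)\ge1$ and $q=q(m)$ with $8m\beta\le q\le m^C$, and distributions $\chi$ on $\{-\beta,\dots,\beta\}$ such that the following holds for all large $m$. Let $s\sim\chi^{m-1}$. No circuit of size $2^{m^\alpha}$ distinguishes, with advantage $1/10$, uniform samples from $\mathbf Z_q^m$ from samples $(a,\ a\cdot s+e \bmod q)$, where $a$ is uniform in $\mathbf Z_q^{m-1}$ and $e\sim\chi$.*

This is the short-secret form [4] of LWE [27] with polynomial modulus. The usual choice of $\chi$ is a truncated discrete Gaussian.

**Fact 1.** *Under Assumption 1 there is $\gamma_0>0$ such that no family of randomized circuits of size $2^{\nu^{\gamma_0}}$ decides SAT on all large input lengths $\nu$.*

The proof is in Appendix A.

The *expansion* of a vertex set in a regular graph is the probability that one step of a random walk from a random vertex of the set leaves it. The next assumption is used only for convex networks. It is a fixed-constant form of the small-set expansion hypothesis [26], in which all smaller sets must also expand, as in [6].

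**Assumption 2.** *Given a regular graph and an integer $s$, it is NP-hard to distinguish the case where some set of $s$ vertices has expansion at most $0.01$ from the case where every nonempty set of at most $100s$ vertices has expansion at least $0.99$.*

We also use the low-error PCP of Dinur, Harsha and Kindler.

**Theorem 1 ([14, Theorem 1.7]).** *There are constants $c_0,c_1>0$ and a polynomial-time reduction from formulas of length $\nu$ to systems of constraints, each on at most $k=\lceil(\log\log\nu)^{c_0}\rceil$ variables over an alphabet of size at most $\nu$. A satisfiable formula gives a satisfiable system. For an unsatisfiable formula, every assignment satisfies at most a $\nu^{-c_1}$ fraction of the constraints.*

## 3 Pseudorandom Margins

Let $\mathcal G$ be the distribution of an $N\times m$ standard Gaussian matrix whose entries are rounded toward zero to multiples of $1/(20Nm^2\beta)$. The entries are independent and symmetric, and rounding does not increase their magnitude. The Gaussian Chernoff bound therefore applies: for every matrix $b$,

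$$\Pr_{X\sim\mathcal G}\big[\langle b,X\rangle>\sqrt{2m}\,\|b\|\big]\le e^{-m}. \tag{1}$$

For nonzero $v\in\mathbf Z^N$ and $\sigma\in\mathbf Z^m$, call $X$ *$(v,\sigma)$-separated* if

$$\|X\|\le3\sqrt{Nm}\qquad\text{and}\qquad|v^TX\sigma|\ge\frac{\|v\|}{5\sqrt m}.$$

**Lemma 1.** *For every nonzero $v\in\mathbf Z^N$ there is a randomized map from $\mathbf Z_q^m$ to $N\times m$ matrices with two properties.*

1. *The image of a uniform sample is within total variation distance $2^{-m}$ of $\mathcal G$.*
2. *The image of an LWE sample with secret $s$ is always $(v,\sigma)$-separated, where $\sigma=(-s,1)$.*

*Proof.* Given $c\in\{0,\dots,q-1\}^m$, draw $\xi$ uniformly from $[0,1)^m$ and put $z=(c+\xi)/q+e_m/2$. Draw a standard Gaussian $y\in\mathbf R^m$ conditioned on $\sqrt m\,y\equiv z \pmod 1$. With $\hat v=v/\|v\|$ and an independent standard Gaussian matrix $X'$, set

$$X=\hat v y^T+(I-\hat v\hat v^T)X'.$$

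If $\|X\|>3\sqrt{Nm}$, replace $X$ by $\hat ve_m^T$. Finally, round as in the definition of $\mathcal G$.

If $c$ is uniform, then $z$ is uniform modulo 1. For an unconditioned Gaussian $y$, each coordinate of $\sqrt m\,y$ modulo 1 has density

$$1+2\sum_{j\ge1}e^{-2\pi^2mj^2}\cos(2\pi jz).$$

So our $y$ is within distance $2me^{-19m}$ of a standard Gaussian. When $y$ is standard Gaussian, so is $X$, and the replacement has probability at most $e^{-2Nm}$. This proves property 1.

If $c$ is an LWE sample, then $\sigma\cdot c\equiv e\pmod q$ and $|e+\sigma\cdot\xi|\le2m\beta\le q/4$. Hence $\sqrt m\,\sigma\cdot y\in\mathbf Z+[\frac14,\frac34]$, and

$$|\hat v^TX\sigma|=|\sigma\cdot y|\ge\frac1{4\sqrt m}.$$

The replacement matrix has $\hat v^TX\sigma=1$. Rounding changes $\hat v^TX\sigma$ by at most $\|\hat v\|_1\|\sigma\|_1/(20Nm^2\beta)\le1/(20\sqrt m)$. This proves property 2. □

By standard finite-precision sampling, both this map and $\mathcal G$ can be implemented in polynomial time to within total variation distance $2^{-m}$.

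**Definition 1.** *A* template *in $\mathbf R^n$, where $n\ge m$, consists of a list $P$ of at most $n^2$ points and an affine map $\pi:\mathbf R^{N\times m}\to\mathbf R^n$, described by $n^{O(1)}$ bits.*

- *It is* $\rho$-realizable *if there is a nonzero $v\in\mathbf Z^N$, with entries of magnitude $n^{O(1)}$, such that the following holds for every $\sigma\in\{-\beta,\dots,\beta\}^m$. Some intersection of two halfspaces contains $P$, excludes $\pi(X)$ for all $(v,\sigma)$-separated $X$, and has margin $\rho$ on all these points.*
- *It is* opaque *to a hypothesis class if every hypothesis of size $T$ that contains $P$ excludes $\pi(X)$ with probability at most $(T+2)e^{-m}$ over $X\sim\mathcal G$.*

**Theorem 2.** *Suppose Assumption 1 holds. Suppose an algorithm learns intersections of two halfspaces in $\mathbf R^n$ with margin $\rho$, to error $n^{-3}$, in time $T$, using hypotheses from $\mathcal H$. If $m$ is large and $n,T\le2^{m^{\alpha/2}}$, then a randomized test running in time $\mathrm{poly}(T,n)$ accepts every $\rho$-realizable template and rejects every template opaque to $\mathcal H$, each with probability at least $2/3$.*

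*Proof.* The test runs the learner for $T$ steps. With equal probability, each example is a uniform point of $P$ labelled positive, or a point $\pi(X)$ with $X\sim\mathcal G$ labelled negative. The test accepts if the output is a hypothesis in $\mathcal H$ that contains $P$ and excludes a fresh point $\pi(X)$.

An opaque template is accepted with probability at most $(T+2)e^{-m}=o(1)$.

Now fix a realizable template and its vector $v$. Consider the circuit that runs the test but obtains each matrix $X$ by applying Lemma 1 to an input sample. The template and $v$ are hard-wired, and the circuit has size $\mathrm{poly}(T,n)\le2^{m^\alpha}$.

On LWE samples with any fixed secret, the learner sees independent examples labelled by a target with margin $\rho$. Each point of $P$ has mass at least $1/(2n^2)$. A hypothesis with error at most $n^{-3}$ therefore contains $P$, and it excludes a fresh negative example with probability at least $1-2n^{-3}$. So the circuit accepts with probability at least $0.9-o(1)$.

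By Assumption 1, the circuit accepts uniform samples with probability at least $0.8-o(1)$. By Lemma 1, this differs from the acceptance probability of the test by $O(T2^{-m})=o(1)$. □

The vector $v$ will encode an NP witness. It appears only in the analysis, and the test never uses it.

## 4 Templates from Gap Problems

### 4.1 A Construction for Polyhedra

Put $\Lambda=1200m^3\beta^2$. Start with a system of $A$ constraints of arity at most $k\le A$, each of which has a satisfying assignment. Repeat every constraint $100mA$ times, so that there are $K=100mA^2$ constraints. Call the system *unsound* if no assignment satisfies more than a $\Lambda^{-k}$ fraction of them.

Let $J$ be the set of pairs $(C,\omega)$, where $C$ is a constraint and $\omega$ is a satisfying assignment to its variables. Let $N=|J|$. Fix one constraint $C_0$, and for each variable $i$ fix a constraint $C_i$ containing it. For $\mu\in\mathbf R^J$, write

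$$\mu[C]=\sum_\omega\mu_{C,\omega},\qquad \mu_i(a)=\sum_{\omega:\ \omega_i=a}\mu_{C_i,\omega}.$$

Let $\Gamma\subset\{0,\pm1\}^J$ consist of the coefficient vectors of the following linear forms:

- $\mu[C_0]-\mu[C]$, for each constraint $C$;
- $\mu_i(\omega_i)-\mu_{C,\omega}$, for each $(C,\omega)\in J$ and each variable $i$ of $C$.

An assignment satisfying the whole system gives an indicator vector $u\in\{0,1\}^J$. It has $u[C_0]=1$, $\|u\|^2=K$, and $g\cdot u\ge0$ for all $g\in\Gamma$. In an unsound system, even approximate solutions of these inequalities are much shorter.

**Lemma 2.** *Suppose the system is unsound. If $\mu\ge0$, $\mu[C_0]\le1$, and $g\cdot\mu\ge-1/\Lambda$ for all $g\in\Gamma$, then $\|\mu\|^2\le6K/\Lambda$.*

*Proof.* Every $\mu[C]$ is at most 2. So we can assign the variables independently, giving variable $i$ the value $a$ with probability at least $\mu_i(a)/2$.

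Let $p_C=\max_\omega\mu_{C,\omega}$. A maximizing $\omega$ has $\mu_i(\omega_i)\ge p_C-1/\Lambda$ for each variable $i$ of $C$. Thus $C$ is satisfied with probability at least $((p_C-1/\Lambda)_+/2)^k$. The average of this quantity over $C$ is at most $\Lambda^{-k}$, so by Jensen's inequality the average of $p_C$ is at most $3/\Lambda$. Therefore

$$\|\mu\|^2\le\sum_Cp_C\,\mu[C]\le6K/\Lambda.\qquad\square$$

The template has points $(a,X)\in\mathbf R^J\times\mathbf R^{J\times m}$, so $n=N(m+1)$. With $B=4AN\Lambda$, the list $P$ consists of

$$0,\qquad B\,(g,0)\ \ (g\in\Gamma),\qquad B\,(\beta e_j,\ \pm e_je_l^T)\ \ (j\in J,\ l\le m).$$

Let $\pi(X)=(a_0,X)$, where $a_0$ is the vector with $\mu\cdot a_0=A\mu[C_0]$ for all $\mu$.

**Theorem 3.** *If the system is satisfiable, this template is $n^{-O(1)}$-realizable. If it is unsound, the template is opaque to polyhedra.*

*Proof.* In the satisfiable case take $v=u$. Given $\sigma$, use the two halfspaces

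$$u\cdot a\ \pm\ u^TX\sigma+\tfrac12\ \ge\ 0. \tag{2}$$

Both left sides are at least $\frac12$ on $P$, because $g\cdot u\ge0$ and $|\sigma_l|\le\beta$. If $X$ is separated, then $|u^TX\sigma|\ge\sqrt K/(5\sqrt m)=2A$, while $u\cdot a_0=A$. So at $\pi(X)$ one left side is at most $-\frac12$ and the other is at least $\frac12$. All points and normal vectors have norm $n^{O(1)}$, which gives the margin.

In the unsound case, let $\mu\cdot a+\langle b,X\rangle+\theta\ge0$ be any halfspace containing $P$. The three kinds of points in $P$ give

$$\theta\ge0,\qquad g\cdot\mu\ge-\theta/B,\qquad|b_{jl}|\le\beta\mu_j+\theta/B.$$

Put $\mu'=\mu+(\theta/B)\mathbf 1$. Then $|b_{jl}|\le\beta\mu'_j$, and in particular $\mu'\ge0$. Put $\lambda=\mu'[C_0]+\theta/(2A)$. Then $\mu'[C_0]\le\lambda$, and for all $g\in\Gamma$,

$$g\cdot\mu'\ge-2N\theta/B\ge-\lambda/\Lambda.$$

Applying Lemma 2 to $\mu'/\lambda'$ for every $\lambda'>\lambda$ shows that $\|\mu'\|^2\le6K\lambda^2/\Lambda$. Hence

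$$\|b\|^2\le m\beta^2\|\mu'\|^2\le\frac{A^2\lambda^2}{2m}.$$

On the other hand,

$$\mu\cdot a_0+\theta\ \ge\ A\mu'[C_0]-AN\theta/B+\theta\ \ge\ A\lambda\ \ge\ \sqrt{2m}\,\|b\|.$$

By (1), the halfspace excludes $\pi(X)$ with probability at most $e^{-m}$. A union bound over the halfspaces of the polyhedron completes the proof. □

### 4.2 A Construction for Convex Networks

A small convex network can define a set with exponentially many facets, so a union bound over facets no longer suffices. Instead we compare the positive and negative examples at each node.

**Lemma 3.** *Let $Y$ be a finitely supported random vector with mean zero, $W$ another random vector, and $\|\cdot\|_*$ a seminorm. Suppose that for all $s$,*

$$\mathbf E|s\cdot Y|\ge R\|s\|_*\qquad\text{and}\qquad\Pr[s\cdot W>\tau\|s\|_*]\le\delta.$$

*Let $H$ be a convex network of size $T$ and depth $D$, where $2(D+1)\tau\le R$. If $H(Y)\le0$ always, then $\Pr[H(W)>0]\le(T+2)\delta$.*

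*Proof.* Add a new output node $\max(0,H)$. Order the inputs $h_1,h_2,\dots$ of each maximum node so that $h_1(0)$ is largest. At the new node we may put the zero function first, since $H(0)\le\mathbf EH(Y)\le0$.

Give each node $h$ a subgradient $s_h$ at the origin. An affine node gets its gradient, a combination gets the corresponding combination, and a maximum gets $s_{h_1}$. Define

$$r_h(x)=h(x)-h(0)-s_h\cdot x\ \ge0,\qquad\Delta_h=\mathbf E\,r_h(Y).$$

Except with probability $(T+2)\delta$, every input $h_j$ of every maximum node satisfies

$$(s_{h_j}-s_{h_1})\cdot W\le\tau\|s_{h_j}-s_{h_1}\|_*.$$

On this event we claim that every node $h$ of depth $i$ has $r_h(W)\le(2i\tau/R)\Delta_h$.

The claim holds at affine nodes and is preserved by nonnegative combinations. At a maximum node, put $\eta_j=h_1(0)-h_j(0)\ge0$ and $s_j=s_{h_j}-s_{h_1}$. Then

$$r_h(x)=\max_j\big(r_{h_j}(x)+s_j\cdot x-\eta_j\big).$$

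Taking expectations at $Y$ gives $\Delta_{h_j}\le\Delta_h+\eta_j$. We also have $r_h(x)\ge(s_j\cdot x)_+-\eta_j$ and $\mathbf E(s_j\cdot Y)_+=\frac12\mathbf E|s_j\cdot Y|$, so $\|s_j\|_*\le2(\Delta_h+\eta_j)/R$. By induction, the $j$th term of the maximum at $W$ is at most

$$\frac{2i\tau}R(\Delta_h+\eta_j)-\eta_j\ \le\ \frac{2i\tau}R\,\Delta_h.$$

This proves the claim. The new output node has $r_h=\max(0,H)$ and $\Delta_h=0$, so $H(W)\le0$. □

Lemma 3 needs positive examples that are spread out on average in every direction. The next lemma, proved in Appendix B, supplies them.

**Lemma 4.** *Given an instance of the problem in Assumption 2 with vertex set $V$, and an integer $r\ge1$, put $p=|V|^r$. A circuit of size $p^{O(1)}$ computes an integer matrix $F$ and a rational matrix $G$, each with $p$ columns and with entries of magnitude $p^{O(1)}$, such that:*

- *in the first case, some $u\in\{0,1\}^p$ has $Fu\neq0$ and $\|Gu\|_1\le0.96^r\|Fu\|$;*
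- *in the second case, $\|Gb\|_1\ge\|Fb\|$ for all $b\in\mathbf R^p$.*

Put $R=4m^2$, and choose $r=O(\log m)$ so that $0.96^rRm\beta\le1/(10\sqrt m)$. Let $F$ have $N$ rows, and let $g_1,\dots,g_K$ be the rows of $G$. The template has points $(a,Z)\in\mathbf R^K\times\mathbf R^{p\times m}$, with

$$P=\{RKm\,(\beta e_j,\ \pm g_je_l^T): j\le K,\ l\le m\},\qquad\pi(X)=(Rm\beta\mathbf 1,\ F^TX).$$

**Theorem 4.** *In the first case of Assumption 2 this template is $n^{-O(1)}$-realizable. In the second case it is opaque to convex networks of depth at most $m$.*

*Proof.* In the first case take $v=Fu$ and $\theta=\|v\|/(20\sqrt m)$. Use the halfspaces

$$\sum_j|g_j\cdot u|\,a_j\ \pm\ u^TZ\sigma+\theta\ge0.$$

Both left sides are at least $\theta$ on $P$. At $\pi(X)$ with $X$ separated, the sum over $j$ lies in $[0,2\theta]$, and $|u^TZ\sigma|=|v^TX\sigma|\ge4\theta$. So one left side is at most $-\theta$ and the other is at least $\theta$. Since $\|v\|\ge1$ and all norms are $n^{O(1)}$, the margin is $n^{-O(1)}$.

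In the second case, move the origin to $\pi(0)$, which is the mean of $P$. Let $Y$ be a uniform point of $P$, and let $W=(0,F^TX)$ with $X\sim\mathcal G$. For $s=(\mu,b)$, where $b$ has columns $b_l$, define $\|s\|_*=\|Fb\|$. Averaging first over the sign in $P$ gives

$$\mathbf E|s\cdot Y|\ \ge\ R\sum_l\|Gb_l\|_1\ \ge\ R\sum_l\|Fb_l\|\ \ge\ R\|s\|_*.$$

Also $s\cdot W=\langle Fb,X\rangle$. By (1), Lemma 3 applies with $\tau=\sqrt{2m}$ and $\delta=e^{-m}$, since $2(m+1)\sqrt{2m}\le R$ for $m\ge2$. □

## 5 The Matrix Perceptron

In this section examples have norm at most 1, $t\ge2$, $\rho\le\frac12$, and $w_1,\dots,w_t$ are unit vectors. A positive example has $w_i\cdot x\ge0$ for all $i$. A negative example has $w_i\cdot x\le-\rho$ for some $i$. Appending a constant coordinate and rescaling reduces the setting of Section 2.1 to this one, at the cost of a constant factor in $\rho$.

**Definition 2.** *A* certificate of degree $d$ and weight $W$ *consists of positive semidefinite matrices $S_1,\dots,S_t$ of total trace at most $W$ such that every negative $x$ satisfies*

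$$\sum_i(w_i\cdot x)\ \phi(x)^TS_i\,\phi(x)\le-1,\qquad\text{where }\phi(x)=(1,x)^{\otimes d}.$$

**Lemma 5.** *There is a certificate of degree $d=O(t\log t\log\frac1\rho)$ and weight $(1/\rho)^{O(d)}$. There is also one of degree $d=O(\log t/\sqrt\rho)$ and weight $2^{O(d)}$.*

*Proof.* For the first certificate, choose $k=O(\log t)$ with $0.4\cdot1.8^k\ge4t+1$, and let

$$f(s)=\frac{s\,(1-s)^{2k}}{(1+s^2)^{k+1}}.$$

Then $f(s)\le\min(s,1/s)$ for $s>0$, $f(s)\le0$ for $s\le0$, and $f(s)\le-0.4\cdot1.8^k$ on $[-2,-1]$.

Put $\ell=\lceil\log_2(1/\rho)\rceil$ and $s_{ij}=2^j\,w_i\cdot x$ for $0\le j\le\ell$. For each $i$, summing two geometric series gives $\sum_jf(s_{ij})\le4$. If $x$ is negative, then some $s_{ij}$ lies in $[-2,-1]$, and so $\sum_{i,j}f(s_{ij})\le-1$. Multiplying by $\prod_{i,j}(1+s_{ij}^2)^{k+1}\ge1$ yields

$$\sum_i(w_i\cdot x)\sum_j2^j\,(1-s_{ij})^{2k}\prod_{(i',j')\ne(i,j)}(1+s_{i'j'}^2)^{k+1}\ \le\ -1.$$

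Let $d=t(\ell+1)(k+1)$. After inserting one factor equal to 1, the expression following $2^j$ is a product of $d$ positive semidefinite quadratic forms in $(1,x)$, each of trace at most $1+4^\ell$. This product equals $\phi(x)^TS\phi(x)$, where $S$ is the tensor product of the matrices of the forms. Traces multiply, so the total weight is at most $t\,2^{\ell+1}(1+4^\ell)^d$.

For the second certificate, write the Chebyshev polynomial of degree $2d+1$ as $y\,a(y^2)$. Then $z\,a(z)^2\le1$ for all $z\le1$. At $z=-\sinh^2\vartheta$ we have $z\,a(z)^2=-\sinh^2((2d+1)\vartheta)$. For a suitable $d=O(\log t/\sqrt\rho)$, this is at most $-t$ whenever $z\le-\rho$. So every negative example satisfies

$$\sum_i(w_i\cdot x)\,a(w_i\cdot x)^2\le-1.$$

By the Chebyshev recurrence, the absolute values of the coefficients of $a$ sum to at most $3^{2d+1}$. Hence $a(w_i\cdot x)=\zeta_i\cdot\phi(x)$ for a vector with $\|\zeta_i\|\le3^{2d+1}$. Take $S_i=\zeta_i\zeta_i^T$. □

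**Lemma 6.** *If there is a certificate of degree $d$ and weight $W$, then Algorithm M makes at most $M=4^{d+1}W^2$ mistakes. Each example can be processed with $n\cdot\mathrm{poly}(M)$ arithmetic operations and square roots, using matrices of order at most $M$.*

*Proof.* View a linear matrix-valued function as a tensor of order three. Let

$$L^*(z)=2^{d+1}\sum_i(w_i\cdot z)S_i,$$

so that $\|L^*\|\le2^{d+1}W$. Each update adds a tensor $U=\pm x\otimes vv^T$ of norm at most 1.

In step 2 we have $v^TL^*(x)v\ge0$ and $v^TL(x)v<-1$. In step 3 we have $v^TL(x)v\ge-1$, while $v^TL^*(x)v\le-2$ because $\|\phi(x)\|^2\le2^d$. In both cases $\langle L^*-L,U\rangle\ge1$. So each mistake decreases $\|L^*-L\|^2$ by at least 1, which gives the mistake bound.

Let $E$ be the span of the vectors used so far in step 3. By induction, $L(z)$ maps into $E$ and vanishes on $E^\perp$, so steps 1 and 2 can be carried out inside $E$. We maintain an orthonormal basis of $E$ by Gram–Schmidt, using the kernel $\phi(x)\cdot\phi(x')=(1+x\cdot x')^d$. Symmetric Gaussian elimination then tests semidefiniteness and finds a violating vector when there is one. □

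## 6 The Main Results

**Theorem 5.** *Under Assumption 1 there is a constant $c$ such that no algorithm learns intersections of two halfspaces in $\mathbf R^n$ with margin $n^{-c}$, to error $n^{-3}$, by polyhedra in time $\exp(n^{1/(\log\log n)^c})$.*

*Proof.* We use such a learner to decide a formula of length $\nu$. Apply Theorem 1, and reject if some constraint has no satisfying assignment. By repeating constraints we may assume that there are $A\ge\nu$ of them.

Set $m=\lfloor\nu^{\gamma/k}\rfloor$, where $\gamma=\min(\gamma_0,\ c_1/(2C+4))$. For large $\nu$ we have $\Lambda\le m^{2C+4}$, so $\Lambda^k\le\nu^{c_1}$. An unsatisfiable formula therefore gives an unsound system.

Build the template of Section 4.1. Its dimension satisfies $\nu\le n\le\nu^{O(k)}$. Choose $c$ larger than $2c_0$ and larger than the exponent of the margin in Theorem 3. Then

$$\frac{\log n}{(\log\log n)^c}=O\!\left(\frac{k\log\nu}{(\log\log\nu)^c}\right)=o\!\left(\frac{\log\nu}k\right)=o(\log m).$$

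So the dimension, the time to build the template and the learner's running time are all at most $2^{m^{o(1)}}$. By Theorems 2 and 3, we decide the formula in randomized time at most $2^m\le2^{\nu^{\gamma_0/2}}$. This contradicts Fact 1. □

**Theorem 6.** *Under Assumptions 1 and 2 there is a constant $c$ such that no algorithm learns intersections of two halfspaces in $\mathbf R^n$ with margin $n^{-c}$, to error $n^{-3}$, by convex networks of depth at most $2^{\sqrt{\log n}/c}$ in time $\exp(2^{\sqrt{\log n}/c})$.*

*Proof.* Reduce a formula of length $\nu$ to the problem in Assumption 2. Set $m=\lfloor\nu^{\gamma_0}\rfloor$ and build the template of Section 4.2. Since $r=O(\log\nu)$, we have $\log n=O(\log^2\nu)$. For large enough $c$, it follows that $2^{\sqrt{\log n}/c}\le m^{\alpha/3}$, and the margin in Theorem 4 is at least $n^{-c}$. Theorems 2 and 4 now give randomized circuits for SAT of size at most $2^m\le 2^{\nu^{\gamma_0}}$. This contradicts Fact 1. □

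Finally, Lemmas 5 and 6, with the standard conversion from mistake bounds to PAC learning [22], give the following.

**Theorem 7.** *Algorithm M learns any intersection of $t$ halfspaces with margin $\rho$ with at most*

$$M=\min\Big\{(1/\rho)^{O(t\log t\log(1/\rho))},\ \ t^{O(1/\sqrt\rho)}\Big\}$$

*mistakes. Each of its hypotheses is a spectrahedron defined by matrices of order at most $M$. The class is therefore learnable by spectrahedra in $n\cdot\mathrm{poly}(M,1/\epsilon)$ operations.*

For $t=2$ and inverse polynomial $\rho$ and $\epsilon$, this is $n^{O(\log n)}$.

## 7 Discussion

**Can the hypothesis be unrestricted?** Not with these instances. The product of the two affine functions in (2) is a degree-two PTF for the data, so the instances are learnable in polynomial time. Whether every intersection of two halfspaces with margin $\rho$ can be learned in time $\mathrm{poly}(n,1/\rho)$ remains open. Theorem 5 shows that the output of such a learner could not be efficiently converted into an accurate polyhedron.

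**How tight is the lower bound?** The factor $\mathrm{poly}\log\log n$ comes entirely from the arity in Theorem 1. The sliding scale conjecture (see [14]) asserts that constant arity suffices with an alphabet of polynomial size. If it holds, the same proof gives the bound $\exp(n^{\Omega(1)})$. This would match the polyhedral algorithm of [25] up to the power of $n$.

**Constant error.** We use inverse polynomial error only to force the hypothesis to contain the short list $P$. It would be interesting to prove Theorem 5 for constant $\epsilon$, and to remove Assumption 2 from Theorem 6.

## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, T. Pitassi. The complexity of properly learning simple concept classes. *JCSS*, 2008.

[2] J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700.

[3] B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. *ICML*, 2017.

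[4] B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.

[5] R. Arriaga, S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *FOCS*, 1999.

[6] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

[7] R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *JCSS*, 1995.

[8] M. Bellare, P. Rogaway. The complexity of approximating a nonlinear program. *Mathematical Programming*, 1995.

[9] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, C. Zhang. Bandit multiclass linear classification: efficient algorithms for the separable case. *ICML*, 2019.

[10] V. Bhattiprolu, E. Lee, A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. *STOC*, 2021.

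[11] A. Blum, R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 1992.

[12] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, 2002.

[13] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.

[14] I. Dinur, P. Harsha, G. Kindler. Polynomially low error PCPs with polyloglog n queries via modular composition. *STOC*, 2015. arXiv:1505.06362.

[15] T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 1977.

[16] S. Goel, A. Klivans. Learning neural networks with two nonlinear layers in polynomial time. *COLT*, 2019.

[17] L.-A. Gottlieb, E. Kaufman, A. Kontorovich, G. Nivasch. Learning convex polyhedra with margin. arXiv:1805.09719.

[18] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.

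[19] S. Khot, R. Saket. On the hardness of learning intersections of two halfspaces. *JCSS*, 2011.

[20] A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. *COLT*, 2004.

[21] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 2001.

[22] N. Littlestone. From on-line to batch learning. *COLT*, 1989.

[23] S. Lu. Learning intersections of two halfspaces. arXiv:2612.19653.

[24] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 1964.

[25] S. Patel, S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

[26] P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.

[27] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.

[28] S. Tiegel. Improved hardness results for learning intersections of halfspaces. *COLT*, 2024.

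## A Proof of Fact 1

Given $m^2$ samples, consider the NP statement that some $s\in\mathbf Z_q^{m-1}$ explains all of them with errors of magnitude at most $\beta$. It always holds for LWE samples. For uniform samples it holds with probability at most $q^m((2\beta+1)/q)^{m^2}=o(1)$.

The statement can be written as a formula of length $m^{c}$ for a constant $c$. Take $\gamma_0=\alpha/(2c)$. Randomized SAT circuits of size $2^{\nu^{\gamma_0}}$ would then give a distinguisher of size less than $2^{m^\alpha}$ with advantage $1/3-o(1)$, contrary to Assumption 1. □

## B Proof of Lemma 4

We begin with $r=1$. Let the graph have degree $D$, and define $(Fb)_{\{i,j\}}=b_i+b_j$ for each edge $\{i,j\}$. Then $\|Fb\|\le\sqrt{2D}\,\|b\|$. Put

$$\psi(b)=\sqrt{2D}\,\big(0.76\,\|b\|+0.1\,\|b\|_1/\sqrt s\big).$$

By [15], Euclidean space of dimension $|V|$ embeds linearly in $\ell_1^{O(|V|)}$ with distortion $1.01$. Hard-wire a rational approximation of such an embedding. Stacking a multiple of it on a multiple of the identity gives a rational matrix $G$ with

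$$\psi(b)\le\|Gb\|_1\le1.1\,\psi(b)\qquad\text{for all }b.$$

In the first case, let $u$ be the indicator of the poorly expanding set. Then $\|Fu\|^2\ge1.99Ds$, and so

$$\|Gu\|_1\le0.946\sqrt{2Ds}\le0.96\,\|Fu\|.$$

In the second case, let $f\ge0$ be a unit vector supported on at most $100s$ vertices, and put $y=\|Ff\|^2/(2D)$. As in the proof of Cheeger's inequality, integrating over the level sets of $f^2$ and applying Cauchy–Schwarz gives

$$0.99D\le\sum_{\{i,j\}}|f_i^2-f_j^2|\le2D\sqrt{y(1-y)}.$$

Hence $\sqrt y\le0.76$. Taking absolute values can only increase $\|Ff\|$, so the same bound holds for signed $f$.

Now write an arbitrary $b$ as $f+f'$, where $f$ keeps the $100s$ coordinates of largest magnitude. Then $\|f'\|^2\le\|f'\|_\infty\|b\|_1\le\|b\|_1^2/(100s)$. Therefore

$$\|Fb\|\le\|Ff\|+\|Ff'\|\le\psi(b)\le\|Gb\|_1.$$

For general $r$, use $F^{\otimes r}$ and $G^{\otimes r}$. The first case is witnessed by $u^{\otimes r}$.

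For the second case, suppose that $(F_1,G_1)$ and $(F_2,G_2)$ both satisfy the required inequality. Let $b$ be a matrix and $g$ a standard Gaussian vector. Applying the inequality for the second pair to each row, and then the inequality for the first pair, we get

$$\|G_1bG_2^T\|_1\ \ge\ \sum_i\big\|(G_1bF_2^T)_{i}\big\|\ =\ \sqrt{\tfrac\pi2}\ \mathbf E\|G_1bF_2^Tg\|_1\ \ge\ \sqrt{\tfrac\pi2}\ \mathbf E\|F_1bF_2^Tg\|.$$

Here $\|\cdot\|_1$ is the entrywise norm and the subscript $i$ denotes a row. If $F_1bF_2^T$ has singular values $\lambda_j$, the last expression equals $\sqrt{\pi/2}\ \mathbf E\,\|(\lambda_j|g_j|)_j\|$. By Jensen's inequality this is at least $\|(\lambda_j)_j\|=\|F_1bF_2^T\|$. Induction on $r$ completes the proof. □
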